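# The Relative Complexity of Plan Existence and Plan Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when plan generation is harder than plan existence. We consider classes of planning problems that are closed under changes of initial state and goal, and output formats that, like macros, give random access to the operators and states of a plan. First, we show that for every NP search problem there is a single domain transition graph such that, on chains of variables with this graph, plan existence is equivalent to the decision problem and plan generation is equivalent to the search problem. Thus plan existence can be polynomial, and plans short, while plan generation is equivalent to factoring. We also prove that some closed class with acyclic causal graphs has polynomial plan existence but no polynomial plan generation if and only if $\mathrm{FP}\neq\#\mathrm{P}$. Finally, we show that for binary variables and causal graphs that are polytrees, or acyclic of bounded depth, generating a macro plan reduces to plan existence in every closed class.

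## 1. Introduction

A planner is expected to produce a plan, but most complexity results in planning concern the problem of deciding whether a plan exists. It is therefore important to know how much the second problem, plan existence, tells us about the first, plan generation.

Jonsson and Bäckström (1998) showed that the two can differ. In their class 3S, plan existence is polynomial although shortest plans may have exponential length. Giménez and Jonsson (2008) showed that this difference is one of notation, since plans for 3S can be generated in polynomial time if they are written with macros. They left open whether plan generation is ever inherently harder than plan existence. They considered two candidates: the class $\mathbb{C}_n$ of problems with chain causal graphs, and the class of problems with binary variables and polytree causal graphs. They proved plan existence NP-hard for both, and noted that subclasses may be easier.

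In the present work we answer the question for classes that restrict only the variables and operators, and allow every initial state and goal. We call these classes *closed*. A class *separates* if plan existence is polynomial but plan generation is not, even when the output may be any circuit that gives random access to the plan. Table 1 lists the results. The two candidates behave differently: closed subclasses of $\mathbb{C}_n$ separate under standard assumptions, while closed classes of binary polytree problems never do.

| Restriction | Some closed class separates | Result |
|---|---|---|
| Binary variables, polytree or bounded-depth acyclic causal graph | never | Theorem 4.4 |
| Plans of polynomial length | iff some total NP search problem is not polynomial | Corollary 5.8 |
| Acyclic causal graph | iff $\mathrm{FP}\neq\#\mathrm{P}$ | Theorem 6.3 |
| None | iff $\mathrm{P}\neq\mathrm{PSPACE}$ | Theorem 6.4 |

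*Table 1: When plan generation is harder than plan existence.*

Our main contribution concerns the class $\mathbb{C}_n(G)$ of chains in which all variables have the same fixed domain transition graph $G$. For every NP search problem we construct a graph $G$ such that plan existence is equivalent to deciding whether a witness exists, and plan generation is equivalent to finding one (Theorem 5.7). For one choice of $G$, plan existence is polynomial and every solvable problem has a plan of polynomial length, yet finding a plan is equivalent to factoring integers.

The theorem also limits what a classification of tractable planning problems can achieve. If $\mathrm{P}\neq\mathrm{NP}$, there is a graph $G$ for which plan existence is neither polynomial nor NP-hard, and no algorithm can tell from $G$ whether plan existence is polynomial.

### 1.1 Related Work

The closest earlier result is Theorem 15 of Bäckström and Jonsson (2012). They construct solvable planning problems in which the first operator of any plan tells whether a formula is satisfiable. That family is not closed, and plan existence becomes NP-hard once the first operator has been applied. Liberatore (2005) studied circuits that map a time to the state or operator of a plan. Our output format combines the two.

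Domshlak and Dinitz (2001) introduced $\mathbb{C}_n$, and Giménez and Jonsson (2009) proved that it is NP-hard for domains of size 5. Both papers of Giménez and Jonsson use the end of a chain to count changes of value, and we take this idea from them. Brafman and Domshlak (2003) solved binary polytree problems of bounded indegree in polynomial time. Plan existence for general acyclic causal graphs is PSPACE-complete (Jonsson, Jonsson, & Lööw, 2014). Bäckström and Jonsson (2013) studied NP-intermediate classes defined by sets of causal graphs.

The relation between search and decision is a classical subject (Megiddo & Papadimitriou, 1991; Bellare & Goldwasser, 1994). Constraint satisfaction over a fixed finite language is a natural analogue of $\mathbb{C}_n(G)$. There, tractable decision implies tractable search (Cohen, 2004), and every language is polynomial or NP-complete (Bulatov, 2017; Zhuk, 2020). Under the assumptions above, neither statement carries over to planning on chains.

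### 1.2 Hardness and Self-Reduction

In a closed class there is an obvious way to use an algorithm for plan existence: apply any operator after which the problem is still solvable, and repeat. This finds a plan in polynomial time whenever all applicable operator sequences are short. One can also work backwards from the goal.

Consequently, the usual encodings of hard problems cannot separate. If a plan chooses a witness one bit at a time, we can recover the bits by changing the initial state. If the witness remains in the state, we can recover them by changing the goal. Our construction makes a plan commit to a whole witness in one step and release it in another. It also ensures that no initial state or goal, however ill-formed, asks a harder question than whether a witness exists.

## 2. Notation

Let $V$ be a set of variables with finite domains. A state assigns a value to each variable, and a partial state assigns values to some of them. Two partial states *match* if they agree wherever both are defined. We write $p\mid W$ for the restriction of $p$ to $W$, and $p\oplus q$ for the result of overwriting $p$ with $q$.

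A planning problem is a tuple $P=\langle V,init,goal,A\rangle$, where $init$ is a state, $goal$ is a partial state and $A$ is a set of operators. An operator $a=\langle pre(a);post(a)\rangle$ is applicable in a state $s$ that matches $pre(a)$, and leads to $s\oplus post(a)$. We write $s\leadsto t$ if some operator sequence leads from $s$ to $t$. A partial state is *reachable* from $s$ if it matches such a $t$. A plan is an operator sequence that leads from $init$ to a state matching $goal$. A step from $s$ to $t$ is *irreversible* if $t\not\leadsto s$.

The causal graph has an edge $(u,v)$, $u\neq v$, if some operator mentions $u$ and has a post-condition on $v$. If it is acyclic, each operator changes one variable, and its *depth* is the number of edges on a longest directed path. It is a *polytree* if, in addition, its underlying undirected graph is acyclic.

**Definition 2.1.** A *class* is a set of planning problems that can be recognized in polynomial time. It is *closed* if, whenever it contains $\langle V,init,goal,A\rangle$, it contains $\langle V,s,g,A\rangle$ for each state $s$ and partial state $g$. It has *short plans* if its solvable problems have plans of polynomially bounded length.

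A *macro* is a sequence of operators and previously defined macros. A *macro plan* is a system of macros, the last of which expands to a plan.

**Definition 2.2.** An *indexed plan* consists of the length of a plan, in binary, and a circuit that maps $i$ to the $i$-th operator and the resulting state. *Plan generation* is the problem of producing an indexed plan for a solvable problem. A class *separates* if it has a polynomial-time algorithm for plan existence and none for plan generation.

A macro plan can be converted to an indexed plan in polynomial time. The length and the $i$-th operator are found by descending through the macros (Giménez & Jonsson, 2008, Section 4.5). The state is found by applying the net post-conditions of the macros and operators skipped on the way. Our hardness results therefore hold for macro plans and explicit plans as well.

A *search problem* $Q$ is a polynomial-time decidable set of pairs $(x,y)$ of bit strings with $|y|=q(|x|)$ for a polynomial $q$. By padding, we assume $q(|x|)>|x|$. We call $y$ a *witness* for $x$, and $Q$ is *total* if every $x$ has a witness. All reductions are polynomial-time Turing reductions.

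## 3. Acyclic Causal Graphs

In this section we show that, when the causal graph is acyclic, the reversible part of a plan is always easy to generate. We then bound the difficulty of the rest.

**Definition 3.1.** Let $s$ be a state of a problem with acyclic causal graph. We define sets $B_s(v)$ in topological order. Let $A_s(v)$ contain the operators for $v$ whose pre-condition on each parent $u$ is undefined or belongs to $B_s(u)$. These operators define a directed graph on the values of $v$, and $B_s(v)$ is the strongly connected component of $s(v)$. We write $Box(s)=\prod_v B_s(v)$.

Problems with acyclic causal graphs and strongly connected domain transition graphs are known to be solvable (Williams & Nayak, 1997; Helmert, 2006). The next lemma combines this argument with the restoring macros used for 3S.

**Lemma 3.2.** *A state $t$ belongs to $Box(s)$ if and only if $s\leadsto t\leadsto s$. In that case a macro plan $Move(s,t)$ from $s$ to $t$ can be generated in polynomial time. It only mentions variables on which $s$ and $t$ differ, and their ancestors.*

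**Proof.** Consider an operator sequence that leads from $s$ back to $s$. By induction in topological order, its operators for $v$ belong to $A_s(v)$, so all values of $v$ along it belong to $B_s(v)$. This proves one direction.

For the other, we define macros $go(v,x)$ and $back(v,x)$ for each $x\in B_s(v)$. Provided that the ancestors of $v$ agree with $s$, they move $v$ from $s(v)$ to $x$ and from $x$ to $s(v)$, with no other net effect. Let $a\in A_s(v)$ have pre-conditions $u_1=x_1,\ldots,u_k=x_k$ on parents, in topological order, and let
$$\hat a=\langle go(u_k,x_k),\ldots,go(u_1,x_1),\,a,\,back(u_1,x_1),\ldots,back(u_k,x_k)\rangle .$$
Whenever a macro for $u_j$ starts, the ancestors of $u_j$ agree with $s$. Hence $\hat a$ applies $a$ and restores the parents. We obtain $go(v,x)$ and $back(v,x)$ by concatenating the macros $\hat a$ along simple paths between $s(v)$ and $x$.

Now $Move(s,t)$ applies $go(v,t(v))$ for each $v$ in reverse topological order. Applying $back(v,t(v))$ in topological order returns to $s$. There are polynomially many macros, each of polynomial size. ∎

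The following proof bisects a plan as in the theorem of Savitch (1970). The midpoint is chosen by counting states, because distances are not available.

**Theorem 3.3.** *If $\mathrm{FP}=\#\mathrm{P}$, no closed class with acyclic causal graphs separates.*

**Proof.** Suppose that plan existence is polynomial. Since the class is closed, $s\leadsto t$ is decidable in polynomial time. By assumption, we can count the solutions of any polynomial-time predicate, and find the first one, in polynomial time. We nest this assumption a constant number of times.

For $s\leadsto t$, let $S(s,t)=\{u: s\leadsto u\leadsto t,\ u\not\leadsto s\}$ and $\mu(s,t)=|S(s,t)|$. If $\mu(s,t)=0$ then $t\in Box(s)$. Otherwise, we claim that some operator $a$ leads from a state $u$ to a state $u'$ with
$$s\leadsto u,\qquad u'\leadsto t,\qquad \mu(s,u)\le \mu(s,t)/2,\qquad \mu(u',t)\le\mu(s,t)/2 .$$
Follow any plan from $s$ to $t$. Let $u'$ be the first state with $\mu(s,u')>\mu(s,t)/2$, and let $u$ precede it. The sets $S(s,u')$ and $S(u',t)$ are contained in $S(s,t)$. They are disjoint, since states of the first can reach $u'$ and states of the second cannot. The claim follows.

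Find a reachable goal state $t^*$, and define a binary tree with root $(init,t^*)$. A node $(s,t)$ with $\mu(s,t)=0$ is a leaf, and its *piece* is $Move(s,t)$. For any other node, take the first pair $(u,a)$ that satisfies the claim. Its piece is $\langle a\rangle$ and its children are $(s,u)$ and $(u',t)$. Reading the pieces in order gives a plan.

Since $\mu$ is halved at each level, the tree has polynomial height. Any node can thus be computed in polynomial time from its address. A position in the plan is an address together with an offset into a piece, and positions can be recognized and compared in polynomial time. By counting we obtain the length of the plan and the rank of each position. By searching we obtain the position of rank $i$, and its piece gives the operator and the state. This polynomial-time procedure can be written as a circuit. ∎

## 4. Plan Generation for Binary Variables

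In this section we reduce plan generation to plan existence without any complexity assumption. All queries have the same variables and operators as the input problem. In Sections 4.1 and 4.2, there are $n$ variables, each with domain $\{0,1\}$.

### 4.1 Causal Graphs of Bounded Depth

When variables are binary, each $B_t(v)$ is a single value or the whole domain. A box is then described by a partial state, so it can be used as a goal. The algorithm in Figure 1 exploits this. The function *Complete* extends a partial state reachable from $init$ to a reachable state, using one query per variable.

```
1  function Regress(P)
2    if goal is not reachable from init then return fail
3    t ← Complete(goal);  Π ← ⟨⟩
4    while init ∉ Box(t) do
5      b ← the partial state that describes Box(t)
6      find a ∈ A, with post(a) = (v = x) and b(v) = x, such that
         b ⊕ (v = 1−x) matches pre(a), and
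         g = b ⊕ (v = 1−x) ⊕ pre(a) is reachable from init
7      u ← Complete(g)
8      Π ← ⟨a, Move(u ⊕ post(a), t), Π⟩;  t ← u
9    return ⟨Move(init, t), Π⟩
```

*Figure 1: Generating a macro plan with queries to plan existence.*

**Lemma 4.1.** *For a solvable binary problem with acyclic causal graph, Regress returns a macro plan. With an oracle for plan existence, its running time is polynomial in the size of the problem and the number of irreversible steps of that plan.*

**Proof.** The state $t$ is always reachable from $init$. If $init\notin Box(t)$, a plan from $init$ to $t$ has a step that enters $Box(t)$. This step changes a variable on which $b$ is defined, so its operator satisfies line 6. Conversely, any operator found on line 6 leads from $u\notin Box(t)$ into $Box(t)$. By Lemma 3.2, this step is irreversible and the macro on line 8 is valid. Hence each iteration adds one irreversible step, and no box is visited twice. ∎

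**Lemma 4.2.** *If the causal graph of a binary problem is acyclic with depth $d$, every plan has at most $n(2n)^d$ irreversible steps.*

**Proof.** Let $\kappa(v)$ be the number of steps at which $B_s(v)$ changes, where $s$ is the current state. An irreversible step changes this set for its own variable. While the sets of the parents of $v$ are constant, so is $A_s(v)$. During such an interval, either $B_s(v)=\{0,1\}$ throughout or $v$ changes at most once. Hence $\kappa(v)\le 1+2\sum_u\kappa(u)$, where $u$ ranges over the parents of $v$. By induction, $\kappa(v)\le(2n)^j$ if the longest path ending in $v$ has $j$ edges. ∎

### 4.2 Polytree Causal Graphs

A polytree may be deep, so it needs a different algorithm. We say that $v$ is *free* in $s$ if $B_s(v)=\{0,1\}$.

**Lemma 4.3.** *With an oracle for plan existence, a macro plan for a solvable binary polytree problem can be generated in polynomial time.*

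**Proof.** We describe a procedure $Solve(W)$ for a connected set $W$ of variables. It requires that $goal\mid W$ is reachable from the current state, and that all *outer parents* are free, these being the variables outside $W$ with an edge into $W$. It achieves $goal\mid W$ and has no net effect outside $W$. We apply it to each connected component of the causal graph.

Since the graph is a polytree, no outer parent has an ancestor in $W$. Hence outer parents remain free. By Lemma 3.2, we can give them any values before an operator for $W$ and restore them afterwards. We may therefore ignore pre-conditions outside $W$.

As long as $goal\mid W$ does not hold and no variable of $W$ is free, the procedure changes a variable of $W$ using an operator after which $goal\mid W$ is still reachable. Such an operator exists, and the oracle finds it. Between two consecutive changes of $v$, some parent of $v$ in $W$ has to change, or else $v$ would be free. So $v$ changes at most once more than all its parents in $W$ together. Distinct parents have disjoint sets of ancestors, so $v$ changes at most $n$ times. The loop thus ends after at most $n^2$ steps.

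If the goal does not yet hold, some $v\in W$ is free. Each component of $W-\{v\}$ is attached to $v$ through a child or through a parent. The procedure solves the components of the first kind, moves $v$ to its goal value, if it has one, by Lemma 3.2, and then solves the components of the second kind.

Nothing handled before a component contains an ancestor of that component, so its goal remains reachable. Moreover, $v$ is free whenever it is an outer parent. Hence all recursive calls meet the requirements. Each call removes a variable or makes no further call, so there are at most $n$ calls. ∎

**Theorem 4.4.** *Consider a closed class of problems with binary variables whose causal graphs are polytrees, or are acyclic with depth bounded by a constant. Generating macro plans for the class reduces to plan existence for the class. In particular, the class does not separate.*

**Proof.** All queries in Lemmas 4.1 and 4.3 belong to the class. For bounded depth, Lemma 4.2 makes the running time polynomial. ∎

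### 4.3 Variables With Three Values

The result for bounded depth depends on the variables being binary.

**Theorem 4.5.** *For each total search problem $Q$ there is a closed class with short plans, domains of size 3 and acyclic causal graphs of depth at most 2, for which plan existence is polynomial and plan generation is equivalent to finding witnesses for $Q$.*

**Proof.** The standard reduction to 3-coloring maps $x$ to a graph $H_x$, and translates between witnesses and proper colorings in polynomial time. Since $Q$ is total, $H_x$ is 3-colorable. We use the following variables, all with domain $\{0,1,2\}$.

1. A variable $r$ can move from 0 to 1 and from 1 to 2.
2. For each vertex $u$, a variable $v_u$ can move to any value when $r\neq1$.
3. For each edge $\{u,w\}$ and color $c$ there is a *test* variable. When $r=1$, it can move from 0 to 1 if $v_u\neq c$, and from 0 to 2 if $v_w\neq c$. When $r=2$, it can move from 1 or 2 to any value.

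The class contains these problems with all initial states and goals. We record $x$ in the name of $r$, which makes the class recognizable.

To decide plan existence, try each possible final value of $r$. If $r$ starts at 1 or 2, or ends at 0, the other variables can be treated independently. If $r$ moves from 0 to 1 and stops, each test variable that has to change must start at 0, and its goal excludes one color at one vertex. It suffices to check that each vertex has a remaining color compatible with its goal. If $r$ moves from 0 to 2, the answer is yes: a proper coloring lets every test variable leave 0, after which all values are available. In every case, a proper coloring is enough to write a plan of linear length.

Now let all variables start at 0, and let the goal be $r=2$ with all test variables equal to 1. In any plan, the variables $v_u$ form a proper coloring while $r=1$. Binary search in an indexed plan finds a state with $r=1$. ∎

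## 5. The Class $\mathbb{C}_n(G)$

A *domain transition graph* $G$ is a finite directed graph on a set $D$ of values. Each edge is unlabeled or labeled with a value, and parallel edges are allowed. The closed class $\mathbb{C}_n(G)$ contains all problems on a sequence of variables with domain $D$, of any length, with the following operators. An unlabeled edge $(d,d')$ gives $\langle v_i=d;\,v_i=d'\rangle$ for every variable. An edge with label $e$ gives $\langle v_{i-1}=e,v_i=d;\,v_i=d'\rangle$ for every variable except the first.

We first develop three tools, which we use again in Section 6.

### 5.1 Goals and Segments

Let $G$ have only labeled edges. We form $G^*$ by adding a value $*$, an unlabeled edge from each other value to $*$, and an edge labeled $*$ from each value to each other value.

**Lemma 5.1.** *Let $P\in\mathbb{C}_n(G^*)$, and take the longest prefix of the chain on which the goal is defined and different from $*$. No variable of this prefix has the value $*$ at any time in a plan. Moreover, $P$ is solvable if and only if its restriction to the prefix is a solvable problem of $\mathbb{C}_n(G)$, and a plan for the prefix extends to $P$ with linearly many operators.*

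**Proof.** The first variable cannot leave $*$, and neither can a variable whose predecessor never has the value $*$. The first claim follows by induction. It implies that a plan uses only edges of $G$ on the prefix.

Conversely, solve the prefix and move all remaining variables to $*$. The first of them now satisfies the goal. Move the others to their goal values, starting from the end of the chain. ∎

Each value of our graphs $G$ has a *type*, which no edge changes. Certain ordered pairs of types are *legal*, and a variable has operators only when the type of its predecessor and its own type form a legal pair. When we state no condition on the predecessor, all legal labels are meant.

Cutting a chain at each illegal pair divides it into independent *segments*, in each of which the first variable cannot move. To solve problems of $\mathbb{C}_n(G^*)$, it therefore suffices to solve a segment $v_0,\ldots,v_n$ of $\mathbb{C}_n(G)$ whose goal is a complete state. We reject at once if the goal changes $v_0$ or a type.

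### 5.2 Clocks

Each value also has a *clock* $c$, with two readings $in(c),out(c)\in\mathbb{Z}_3$.

- A *plain* clock has $c\in\mathbb{Z}_3$ and $in(c)=out(c)=c$.
- A *doubling* clock has $c\in\mathbb{Z}_6$, $in(c)=\lfloor c/2\rfloor$ and $out(c)=c\bmod3$.
- A *halving* clock has $c\in\mathbb{Z}_6$, $in(c)=c\bmod3$ and $out(c)=\lfloor c/2\rfloor$.

Only plain clocks occur before Section 6. A *tick* of $v_i$ is an operator that adds one to its clock. Every tick requires the *clock condition* $out(v_{i-1})=in(v_i)+1$. No other operator changes a clock.

Let $\delta_i\in\{0,1,2\}$ be the initial residue of $out(v_{i-1})-in(v_i)$. The *lead* at $v_i$ is an integer that starts at $\delta_i$, rises by one when $out(v_{i-1})$ advances, and falls by one when $in(v_i)$ advances. A tick requires a lead congruent to 1 modulo 3. Hence a lead is never negative, and once it has reached 2 or 3 it never falls below that number.

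We say that $v_i$ is *overrun* when its lead is congruent to 2. This can be seen from the values of $v_{i-1}$ and $v_i$, so it may be used as a pre-condition.

The goal restricts the number of ticks of each variable to a residue class. For some variables, including $v_0$, we further require this number to be 0. A vector of tick counts is *feasible* if it meets these restrictions and is realized by a sequence of ticks that satisfies the clock condition.

**Lemma 5.2.** *In polynomial time we can decide whether a feasible vector exists and, if so, compute a greatest feasible vector $M$ and a least feasible vector $m$. Any valid tick sequence for $v_0,\ldots,v_{k-1}$ with counts $M$ extends to the remaining variables with counts $m$.*

*Suppose that $v_i$ has a plain clock and $v_{i-1}$ has a plain or doubling clock. Call $v_i$* loose *if $\delta_i+M_{i-1}-m_i\ge3$.*

1. *If $v_i$ is loose, the extension with $k=i$ can be chosen so that $v_i$ is overrun before any of $v_i,\ldots,v_n$ ticks.*
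2. *If not, then $M_{i-1}=m_{i-1}$ and $M_i=m_i$. In every valid sequence with feasible counts, the $t$-th tick of $v_i$ occurs when $v_{i-1}$ has ticked exactly $t-\delta_i$ times. Moreover, $v_i$ is overrun at a given time if and only if it is overrun in the goal and $v_{i-1}$ has no ticks left.*

**Proof.** Suppose that $v_{i-1}$ ticks $\lambda$ times, which advances its reading $out$ a total of $e$ times. Then $v_i$ can tick until its reading $in$ has advanced $e+\delta_i$ times, or $\max(0,e-1)$ times if $\delta_i=2$. It attains this bound by ticking whenever it can. Let $F_i(\lambda)$ be the resulting number of ticks. This function is nondecreasing and easy to compute.

Inserting ticks of $v_i$ does not affect earlier variables. Hence counts $\lambda_i$ are realizable if and only if $\lambda_i\le F_i(\lambda_{i-1})$ for all $i$. Going forwards, let $M_i$ be the largest allowed count not exceeding $F_i(M_{i-1})$. If there is none, no vector is feasible. Going backwards, let $m_n$ be the smallest allowed count, and $m_{i-1}$ the smallest allowed count with $F_i(m_{i-1})\ge m_i$. All numbers have $O(n)$ bits. The extension exists because $m_k\le F_k(M_{k-1})$.

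For (1), let $v_i$ wait until its lead is 2. It can then still tick $\delta_i+M_{i-1}-3\ge m_i$ times. Later variables lose nothing by waiting too.

For (2), the final lead $\delta_i+\lambda_{i-1}-\lambda_i$ of any feasible vector is non-negative. It is at most $\delta_i+M_{i-1}-m_i\le2$, and congruent to that number modulo 3. The two are therefore equal, which forces $\lambda_{i-1}=M_{i-1}$ and $\lambda_i=m_i$. The lead never reaches 3, so $v_i$ ticks only at lead exactly 1, and neither variable ticks once the lead is 2. This gives the remaining claims. ∎

### 5.3 Checking a Witness

Fix a search problem $Q$. A *letter* is a pair in $\{0,1,\#\}\times\{0,1\}$. A word of letters is *bad* if its first track is $x\#\cdots\#$ and its second track is a string of length $q(|x|)$ that is not a witness for $x$.

A one-tape Turing machine can recognize bad words in polynomial time that depends only on their length, and halt on the first letter. We view it as a cellular automaton. Its alphabet $\Gamma$ contains the letters, a blank $\square$ and an error symbol $\otimes$, and its rule $\varphi:\Gamma^3\to\Gamma$ maps three blanks to a blank. Start it on a word $w$ in positions $1,\ldots,|w|$, with blanks elsewhere. If $w$ is not bad, $\otimes$ never appears. If $w$ is bad, $\otimes$ appears exactly once, in position 1 at time $\tau=\tau(|w|)$. Here $\tau$ is polynomially bounded and computable in time polynomial in $|w|$.

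We simulate the automaton with two kinds of variables, *input cells* and *processors*. Each holds a *window* of three symbols. At each tick it drops the oldest symbol and appends the *output* of its predecessor.

The output of a processor is $\varphi$ applied to its window. The output of an input cell is the middle symbol. The type of an input cell includes a symbol $\sigma\in\{0,1,\#\}$. If it *loads* a bit $b$ at a tick, it overwrites the middle symbol of the new window with $(\sigma,b)$.

**Lemma 5.3.** *Consider input cells followed by processors, all with blank windows. Suppose that the first cell reads blanks, that every other cell reads at its $t$-th tick the output produced by the $t$-th tick of its predecessor, and that input cells load at their first tick only. Let $w$ list the loaded letters from the last input cell to the first. Then $\otimes$ is read exactly when $w$ is bad and processor $\tau+1$ makes its tick $\tau+1$.*

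**Proof.** An input cell outputs its own letter followed by the symbols it reads. Hence the first processor reads $w$ followed by blanks. By induction on $j$, the $t$-th symbol read by processor $j+1$ is the symbol of the automaton at time $j$ in position $t-j$. The blank initial windows agree with this, since positions below $1-j$ are blank at time $j$. ∎

### 5.4 The Construction

We now define a graph $G_Q$. Its legal pairs of types are those that occur consecutively in the pattern
$$\textit{supply}^+\ \ \textit{control}\ \ \textit{input}^+\ \ \textit{processor}^+\ \ \textit{demand}^+ .$$

Supply and demand variables have only a clock, and tick whenever the clock condition holds.

The *control* variable has a clock, a *phase* in $\{0,1,2\}$ and a *dial* in $\{0,1\}$. Phase 0 occurs only with clock 0. It can advance its phase by one, tick in phase 1, and flip its dial in phases 0 and 2.

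A *cell*, that is, an input cell or a processor, has a clock, a dial in $\{0,1,\circ\}$, a *lock* that is open or shut, and *data*. The data is either *clean*, which occurs only with clock 0, or consists of a window and a bit called the *record*. Clean cells and the control variable output $\square$. A cell has the following operators.

1. If the dial of its predecessor is a bit $b$, it can move its own dial between $b$ and $\circ$, in either direction.
2. If it is clean and its dial is a bit $b$, it can tick. It takes $b$ as its record, starts from a blank window, and loads $b$ if it is an input cell.
3. If it is not clean and its window does not contain $\otimes$, it can tick.
4. It can open its lock if its predecessor is an open cell, if it is overrun, or if its record is $b$ and its dial is $1-b$.
5. If it is open, it can replace its data arbitrarily, or shut its lock.

The dials hold the witness. The locks make irregular behavior easy to analyze, since a cell that can miss a tick can also rewrite its own data and that of all later cells.

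For a variable $v_i$ with a dial, let $\beta_i$ be the last bit that appears among the dials of the segment up to and including $v_i$, or $\circ$ if there is none. We call the first variable with a dial the *head*.

**Lemma 5.4.** *If the dial of the head is fixed, the vector $\beta$ is invariant, and any two settings of the dials with the same $\beta$ are connected by $O(n)$ moves. If the head can flip its dial, any two settings are connected by $O(n^2)$ moves.*

**Proof.** An operator of kind (1) for $v_i$ has $\beta_i=b$ both before and after, so it preserves $\beta$. Going along the chain and copying the preceding bit into each $\circ$ leads to the setting $\beta$ itself. All dial moves are reversible, which proves the first claim.

Suppose that a prefix of the dials, starting at the head, all show $b$. Move those of the cells to $\circ$, from last to first, flip the head, and copy the new bit along the prefix. This changes the prefix to $1-b$ in $O(n)$ moves. We can thus extend a constant prefix by one dial at a time, and reach the all-zero setting in $O(n^2)$ moves. ∎

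Entering phase 1 therefore fixes all bits of $\beta$ at once, and entering phase 2 releases them all.

**Proposition 5.5.** *From $x$ we can compute in polynomial time a problem $P_x\in\mathbb{C}_n(G_Q^*)$ that is solvable if and only if $x$ has a witness. From any indexed plan for $P_x$ we can compute a witness in polynomial time.*

**Proof.** Let $q=q(|x|)$, $\tau=\tau(q)$ and $L=q+\tau+1$. Let $T$ be the least multiple of 3 with $T\ge L+\tau+2$. The chain consists of supply variables $v_0,\ldots,v_T$, the control variable, $q$ input cells, $\tau+1$ processors and $T$ demand variables. The symbols of the input cells, read from last to first, spell $x\#\cdots\#$.

Initially, supply variable $v_i$ has clock $-i$ and all other clocks are 0. In the goal, the $j$-th demand variable has clock $-j$ and all other clocks are 0. The phase is 0 initially and 2 in the goal. In both states all dials are 0, and all cells are clean and shut.

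Suppose that $y$ is a witness. Write $y$ on the dials of the input cells, from last to first, put any bits on the other dials, and enter phase 1. Let supply variable $v_i$ tick $i$ times, the control variable and each cell $T$ times, and the $j$-th demand variable $T-j$ times. These counts satisfy the inequalities in the proof of Lemma 5.2, and by Lemma 5.3 no cell reads $\otimes$. Now enter phase 2 and flip the dial of the first cell. This allows us to open all cells and make them clean. Shutting the locks and resetting the dials achieves the goal.

Conversely, consider any plan. By Lemma 5.1 it avoids $*$. The leads initially sum to $T$, and no tick increases their sum. The goal requires a lead of at least 1 at each of the $T$ demand variables, so all other leads end at 0. Hence no cell is ever overrun, and the control variable ticks exactly $T$ times.

No cell ticks in phase 0, and in phase 1 each record equals the corresponding entry of $\beta$. Thus no lock opens before phase 2. When phase 2 begins, the control variable has made all its ticks, and the lead at each cell is at most 1. Every cell has then ticked at least $T-L\ge\tau+2$ times. In particular, the last processor ticked again after its tick $\tau+1$, so it did not read $\otimes$.

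By Lemma 5.3, the entries of $\beta$ at the input cells during phase 1 form a witness. Since the phase never decreases, binary search in an indexed plan finds a state of phase 1. ∎

**Proposition 5.6.** *Plan existence for $\mathbb{C}_n(G_Q^*)$ reduces to deciding whether a string has a witness. Generating explicit plans reduces to finding witnesses.*

The proof has to account for every initial state, and appears in Appendix A.

**Theorem 5.7.** *For each search problem $Q$ there is a domain transition graph $G$ such that:*

1. *$\mathbb{C}_n(G)$ has short plans;*
2. *plan existence for $\mathbb{C}_n(G)$ is equivalent to deciding whether a string has a witness for $Q$;*
3. *plan generation for $\mathbb{C}_n(G)$, with explicit, macro or indexed output, is equivalent to finding witnesses for $Q$.*

**Proof.** Take $G=G_Q^*$ and apply Propositions 5.5 and 5.6. The plans of Proposition 5.6 are written out in polynomial time, so they are short. ∎

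### 5.5 Consequences

Finding the prime factorization of an integer is a total search problem, which gives the example in the introduction. More generally, we have the following.

**Corollary 5.8.** *Some closed class with short plans separates if and only if some total search problem cannot be solved in polynomial time. In that case, there is such a class of the form $\mathbb{C}_n(G)$, and another with domains of size 3 and acyclic causal graphs of depth at most 2.*

**Proof.** Theorems 5.7 and 4.5 provide the classes. Conversely, suppose that a class has short plans and polynomial plan existence. Let the witnesses for a solvable member be its short plans, and let every string of the proper length be a witness for any other input. This is a total search problem, and solving it generates plans. ∎

**Corollary 5.9.** *Suppose that $\mathrm{P}\neq\mathrm{NP}$. Then there is a graph $G$ such that plan existence for $\mathbb{C}_n(G)$ is in NP, but is neither polynomial nor NP-hard. Moreover, it is undecidable, given $G$, whether plan existence for $\mathbb{C}_n(G)$ is polynomial.*

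**Proof.** If $\mathrm{P}\neq\mathrm{NP}$, some language in NP is neither in P nor NP-hard under Turing reductions (Ladner, 1975). Apply Theorem 5.7 to a verifier for it.

For the second claim, take any Turing machine. Let $y$ be a witness for a formula $x$ if $y$ satisfies $x$ and the machine halts on empty input within $|x|$ steps. The decision problem is NP-complete if the machine halts, and trivial otherwise. The graph of Theorem 5.7 is computable from the machine. ∎

## 6. Long Plans

In this section we show that, without short plans, plan generation on chains can be $\#\mathrm{P}$-hard while plan existence is polynomial. The idea is that every plan runs through all assignments of a formula, and takes one extra step for each assignment that fails. It is then easy to tell which states occur, but hard to tell when they occur. The same phenomenon makes ranking hard for languages in P (Goldberg & Sipser, 1991).

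Let $Q$ be the problem of finding satisfying assignments, padded so that the number of witnesses is preserved. We define a graph $G_\#$ whose legal pairs come from the pattern
$$\textit{doubler}^+\ \ \textit{counter}^+\ \ \textit{input}^+\ \ \textit{processor}^+\ \ \textit{halver}^+ .$$
Doublers and halvers have only a doubling or halving clock. The other variables are cells, with a plain clock, a lock and data. There are no dials or records. A cell can open if its predecessor is an open cell or if it is overrun. An open cell can replace its data or shut. The data behaves as follows.

1. Counters and input cells have a bit and a *carry* flag. At a tick, they add the carry of the predecessor to the bit modulo 2, and set their own carry if and only if this overflows. A doubler always supplies carry 1. A counter outputs $\square$.
2. An input cell also has a window and a *load* flag. At a tick it copies this flag from its predecessor, using the carry if the predecessor is a counter. If the flag is set, it loads its new bit.
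3. A processor has a window and a *wait* flag, which is set when it reads $\otimes$. It cannot tick while the flag is set, and a separate operator clears the flag.

Nothing else restricts the ticks, apart from the clock condition.

**Lemma 6.1.** *Plan existence for $\mathbb{C}_n(G_\#^*)$ is polynomial.*

**Proof.** Consider a segment with a complete goal, and reject if no vector is feasible. Since wait flags can always be cleared, every feasible vector can be executed.

Let $v_k$ be the first cell after $v_0$ that is initially open, has an initially open predecessor, is loose, or is overrun in the goal. Put $k=n+1$ if there is none. By Lemma 5.2, some run with feasible counts opens $v_k$. This allows $v_k$ and all later cells to reach their goal data and locks.

Cells before $v_k$ are not opened in any run with feasible counts. By Lemma 5.2(2), the ticks they make and the values they read are the same in all such runs, apart from wait flags, which are never read. Their final data is therefore determined, except that a final wait flag may be cleared. It remains to compute this data and compare it with the goal.

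For a counter or input cell $v_i$ with initial bit $b$, let $N_i(t)$ be the number of carries it produces in its first $t$ ticks. If it reads $J$ carries in those ticks, its bit is $(b+J)\bmod2$, and $N_i(t)=\lfloor(b+J)/2\rfloor$. For $t\ge1$ we have $J=t$ if the predecessor is a doubler. Otherwise $J$ equals $N_{i-1}(t-\delta_i)$, plus the initial carry of $v_{i-1}$ if $\delta_i=1$. Hence the bit, and the carry $N_i(t)-N_i(t-1)$, can be computed in polynomial time for $t$ in binary.

The remaining data of a cell depends only on its last three bits and the last three values it has read, and on its initial data if $t<3$. To compute it, we need the data of each earlier cell at $O(n)$ consecutive times. Dynamic programming does this in polynomial time. ∎

**Lemma 6.2.** *From a formula $x$ we can compute in polynomial time a solvable problem in $\mathbb{C}_n(G_\#^*)$ and a number $K$, such that every plan has length $K$ minus the number of satisfying assignments of $x$.*

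**Proof.** Let $q=q(|x|)$ and $\tau=\tau(q)$. Let $a$ be least with $2^a\ge q+2\tau+1$, and let $N=a+q$. The chain has a first doubler $v_0$ with clock 1, followed by $N$ doublers, $a$ counters, $q$ input cells, $\tau+1$ processors and $N$ halvers, all with clock 0. The input cells spell $x\#\cdots\#$ as before. The counters start with bit 1, all other bits and flags are 0, windows are blank and locks are shut.

The $j$-th doubler after $v_0$ can tick at most $2^j$ times, each cell at most $2^N$ times, and the $j$-th halver at most $2^{N-j+1}$ times. The goal is the state reached with these counts and with all wait flags cleared. We compute it as in Lemma 6.1.

In any plan, the last halver has to tick twice. This forces all counts to be maximal, so no cell is overrun or opened. By Lemma 5.1 the value $*$ is not used. A plan thus consists of a known number of ticks, and one clearing operator for each time $\otimes$ is read.

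The input cells load at ticks $1,1+2^a,1+2\cdot2^a,\ldots$, a total of $2^q$ times. Their bits form a binary counter, so each string of $q$ bits is loaded once. The first processor reads the resulting words separated by at least $2\tau+1$ blanks, and these words do not interact within $\tau$ steps of the automaton. As in Lemma 5.3, each bad word causes $\otimes$ to be read exactly once, $\tau<2^a$ ticks after it is loaded. Let $K$ be the total number of ticks plus $2^q$. ∎

**Theorem 6.3.** *There is a domain transition graph $G$ such that plan existence for $\mathbb{C}_n(G)$ is polynomial and plan generation is $\#\mathrm{P}$-hard. Consequently, some closed class with acyclic causal graphs separates if and only if $\mathrm{FP}\neq\#\mathrm{P}$.*

**Proof.** An indexed plan includes its length, so Lemmas 6.1 and 6.2 give the first claim. Together with Theorem 3.3, this gives the second. ∎

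For comparison, the assumption changes when the causal graph is unrestricted.

**Theorem 6.4.** *Some closed class separates if and only if $\mathrm{P}\neq\mathrm{PSPACE}$.*

**Proof.** The length, $i$-th operator and $i$-th state of the lexicographically first shortest plan are computable in polynomial space. Hence no class separates if $\mathrm{P}=\mathrm{PSPACE}$.

Conversely, suppose that no closed class separates. Theorem 6.3 gives $\mathrm{P}=\mathrm{NP}$. Take a deterministic polynomial-space machine that always halts, and encode its configurations and transitions on an input $x$ as states and operators (Bylander, 1994). Add a variable with values *run* and *write*, and let the transitions require *run*. Add operators that switch to *write* in a halting configuration, and operators that set any variable to any value under *write*. Finally, add an operator without pre-condition that restores the initial configuration and the value *run*.

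Every state is now reachable from every other. These problems, with all initial states and goals, therefore form a closed class with trivial plan existence. By assumption, we can generate in polynomial time an indexed plan from the initial configuration under *run* to the goal *write*. Since $\mathrm{P}=\mathrm{NP}$, we can find its first state with value *write*. This state contains the halting configuration of the machine on $x$. ∎

## 7. Conclusion

We have characterized when plan generation is harder than plan existence for closed classes with short plans, with acyclic causal graphs, and with no restriction. Each separation rests on a complexity assumption, and in each case the assumption is necessary. In the first two cases, a chain of identical variables is enough. On the other hand, for binary polytrees and for binary acyclic problems of bounded depth, a polynomial algorithm for plan existence in a closed class always yields one for macro plans.

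Our hardness results concern formats with random access. They do not cover programs that only emit operators in order, since such a program may walk around a cycle of states for exponentially long while it searches.

Two questions remain open. The graphs that we construct are large, and we do not know the smallest domain size for which a closed class of chains can separate. By Theorem 4.4 it is at least 3. We also do not know whether a closed class with binary variables and arbitrary acyclic causal graphs can separate. By Lemma 4.1, such a class would have to admit plans with superpolynomially many irreversible steps.

## Appendix A. Proof of Proposition 5.6

By Section 5.1, it suffices to consider a segment $v_0,\ldots,v_n$ of $\mathbb{C}_n(G_Q)$ with a complete goal. All clocks are plain, so no variable ticks more than $n$ times. If no variable has a dial, Lemma 5.2 solves the problem.

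If the head is a control variable other than $v_0$, let $p$ and $p'$ be its initial and goal phases. We reject if $p>p'$, and we require the head to make no ticks if $p=p'\neq1$. In the remaining case the head is $v_0$. We then put $p=p'=1$ and regard the whole run as phase 1. In both cases, we reject if no vector is feasible.

Call a cell $v_i$, $i\ge1$, *exposed* if one of the following holds.

1. It or its predecessor is an open cell in the initial state.
2. It is loose.
3. It initially has a record $b$, and either $p\neq1$ or $\beta_i(init)=1-b$.

Let $v_k$ be the first exposed cell. If there is none, let $v_{k-1}$ be the last variable with a dial. The cells among $v_1,\ldots,v_{k-1}$ are *bound*. Lemma 5.2(2) applies to each of them. If $p=0$, the bound cells are clean and have initial lead 0, so none of them can tick or open in phase 0.

We order the ticks of $v_0,\ldots,v_{k-1}$, with counts $M$, so that bound cells tick as late as possible. Start with any valid order for the variables up to the head. For each bound cell $v_i$ in turn, insert its $t$-th tick immediately before tick $t-\delta_i+1$ of $v_{i-1}$, or at the end if there is no such tick. We call this the *lazy order*.

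**Lemma A.1.** *Let $\alpha$ be a tick of a bound cell $v_i$, and let $\alpha'$ be a tick of the head or of a bound cell $v_j$ with $j\le i$. If $\alpha'$ precedes $\alpha$ in some plan, it does so in the lazy order.*

**Proof.** By induction on $i$. The claim is clear if both ticks belong to $v_i$, or if $\alpha$ was inserted at the end. Otherwise $\alpha$ was inserted immediately before a tick $\alpha''$ of $v_{i-1}$, which follows $\alpha$ in every plan by Lemma 5.2(2). So $\alpha'$ precedes $\alpha''$ in the given plan. It also does so in the lazy order, either by induction or because both are ticks of the head. Hence it precedes $\alpha$. ∎

A vector $\beta$ is *consistent* if it equals $\beta(init)$ when $p=1$, equals $\beta(goal)$ when $p'=1$, and is a vector of bits when neither holds. For consistent $\beta$ we define a run $R(\beta)$, which acts on $v_0,\ldots,v_{k-1}$ and on all dials.

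1. Move the dials to the setting $\beta$. If $p=0<p'$, enter phase 1.
2. Apply the ticks in the lazy order. If $p<p'=2$, enter phase 2 as soon as the head has no ticks left. Open a bound cell as soon as its predecessor is open, or it is overrun, or it is not clean and the phase is 2. In the last case, move the dials to make this possible and then return them to $\beta$. Give each open cell a blank window before each of its ticks.
3. Give the open cells their goal data and locks, and move the dials to their goal setting.

The dial moves exist by Lemma 5.4. The run *succeeds* if all its ticks are applicable and each bound cell that was never opened ends with its goal data and lock. This can be tested in polynomial time.

**Lemma A.2.** *If $R(\beta)$ succeeds, it extends in polynomial time to a plan for the segment.*

**Proof.** Insert $m_i$ ticks for each $v_i$, $i\ge k$, using Lemma 5.2. If $v_k$ is exposed, we can open it before any of these ticks. In the first case of the definition we do so at once, in the second we use Lemma 5.2(1), and in the third we move the dials at the start of the run. We then open all later cells. Each of these cells receives a blank window before every tick, and its goal data and lock at the end. ∎

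**Lemma A.3.** *If the segment has a plan, $R(\beta)$ succeeds for some consistent $\beta$. If, in addition, $p=p'\neq1$, it succeeds for all consistent $\beta$.*

**Proof.** Let $\Pi$ be a plan. Let $\beta$ be the value of the vector during phase 1 of $\Pi$, or any consistent vector if there is no such phase. If there are no bound cells, $R(\beta)$ succeeds. Otherwise the head and the bound cells make the same ticks in both runs.

Let $\alpha$ be a tick of a bound cell $v_i$, or the end of the run. We claim that if $\Pi$ opens some cell $v_j$, $j\le i$, before $\alpha$, then $R(\beta)$ opens $v_i$ before $\alpha$.

Consider the first such opening in $\Pi$. It is not caused by an open predecessor. Nor is it caused by the dial before phase 2. Indeed, bound cells are clean in phase 0. In phase 1, the record of $v_j$ has either been read from $\beta$, or is an initial record that does not conflict with $\beta$, since $v_j$ is not exposed. Two causes remain.

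- The cell $v_j$ is overrun. By Lemma 5.2(2), it is overrun in the goal, and all ticks of $v_{j-1}$ precede $\alpha$.
- The phase is 2 and $v_j$ is not clean. Then all ticks of the head precede $\alpha$, and so does the first tick of $v_j$ if it was initially clean.

By Lemma A.1, the same ticks precede $\alpha$ in $R(\beta)$. Hence the same cause arises there, and $v_j,\ldots,v_i$ are opened before $\alpha$. This proves the claim.

Ticks of open cells in $R(\beta)$ are applicable. Consider a tick $\alpha$ of a cell $v_i$ that is still shut. If the phase is 2, the cell is clean and its dial shows a bit, so $\alpha$ is applicable.

Otherwise $\alpha$ occurs in phase 1. It does so in $\Pi$ as well: if $p'=2$, it precedes the last tick of the head in the lazy order, and hence in $\Pi$ by Lemma A.1. By the claim, $\Pi$ opens no cell up to $v_i$ before $\alpha$. By induction on the ticks, $v_i$ then has the same data and reads the same output in both runs. If it is clean, it also reads the same bit $\beta_i$. So $\alpha$ is applicable in $R(\beta)$, with the same result as in $\Pi$.

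Finally, a cell that $R(\beta)$ never opens is never opened in $\Pi$, and all its ticks occur in phase 1. It therefore ends with the same data and lock as in $\Pi$, which are those of the goal. ∎

It remains to find $\beta$. If $p=1$ or $p'=1$, at most one vector is consistent. If $p=p'\neq1$, any consistent vector will do. The only other case is $p=0$ and $p'=2$.

In that case the bound cells start clean, with lead 0. The times at which they are opened do not depend on $\beta$. A cell that is never opened never ticks, so the final test does not depend on $\beta$ either, and we reject if it fails. The only remaining way to fail is that a shut cell has to tick with $\otimes$ in its window.

The shut cells behave as in Lemma 5.3. Hence this failure occurs if and only if the loaded word is bad and processor $\tau+1$ is a bound cell that is scheduled to make its tick $\tau+2$ while shut. The second condition does not depend on $\beta$.

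We therefore run $R(\beta)$ with the all-zero vector. If it succeeds, we are done. If it fails, the symbols of the input cells spell $x\#\cdots\#$, of length $q(|x|)$, for some $x$. Then $R(\beta)$ succeeds exactly when the entries of $\beta$ at the input cells form a witness for $x$. One query decides whether the segment is solvable, and a witness yields an explicit plan by Lemma A.2. ∎
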